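\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The Exact Tracking Rate of Stochastic Approximation\\ on Riemannian Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shah showed that a stochastic approximation (SA) scheme on a Riemannian manifold follows its limiting ODE, over time windows of fixed length, with an error that vanishes almost surely. We determine the size of this error. Under his hypotheses, a series test gives all the rates that can be guaranteed. Under regularity conditions on the steps and the noise, we prove a functional law of the iterated logarithm which gives the exact rate, the exact constant and all limiting shapes of the error. The iterates need not converge and the flow is arbitrary. The constant involves an exponent measuring how often each limit point is visited, and this exponent can be fractional. Tracking is also extended to growing windows, with an optimal constant in their length.
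\end{abstract}

\section{Introduction}

Stochastic approximation looks for a zero of a vector field $H$ that can only be observed with noise. On a Riemannian manifold $\M$, the addition in the Robbins--Monro scheme is replaced by a retraction $\R$, which gives the iteration
\begin{equation}\label{ret}
x_{n+1}=\R_{x_n}\big(a_n\{H(x_n)+M_{n+1}\}\big)
\end{equation}
with step sizes $a_n$ and martingale difference noise $M_{n+1}$. The gradient case was analyzed in \cite{Bonn}. Shah \cite{Shah} treated general $H$ by the ODE method \cite{Benaim,BorkarBook}. Put $t_n=\sum_{k<n}a_k$, let $x(\cdot)$ interpolate the points $x(t_n)=x_n$ by geodesics, and let $\Phi$ be the flow of $\dot x=H(x)$. The main theorem of \cite{Shah} says that for every $T>0$ the \emph{tracking error} satisfies
\begin{equation}\label{apt}
\Delta(s,T)\doteq\sup_{0\le u\le T}d\big(x(s+u),\Phi_u(x(s))\big)\to0\quad\text{a.s. as }s\to\infty .
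\end{equation}

Karimi, Hsieh, Mertikopoulos and Krause \cite{Karimi} later proved \eqref{apt} for a wider class of schemes, again without a rate. Durmus et al.\ \cite{Durmus} obtained finite time bounds in expectation when $H$ has a Lyapunov function. More is known in Euclidean space. Bena\"im \cite[Proposition 8.3]{Benaim} bounds the exponential rate $\limsup s^{-1}\log\Delta(s,T)$, and concentration inequalities give almost sure upper bounds on successive windows, see for instance \cite{Singh}. The exact results that we know of need much more structure. The laws of the iterated logarithm in \cite{GK,Pelletier,MP} describe $x_n-x^*$ when $x_n$ converges to a stable zero $x^*$. The functional law in \cite{JH} is for linear schemes with constant gain. The functional central limit theorem in \cite{BCDKM} does describe the tracking error, but in distribution and for a globally stable equilibrium. The interest of \eqref{apt}, however, is that it holds for every flow, including those with cycles, continua of equilibria or chaotic attractors.

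Our main contribution (Theorem \ref{main}) is the exact form of \eqref{apt} for every flow. With $a(s)$ denoting the step size in use at time $s$, it gives
\begin{equation}\label{intro}
\limsup_{s\to\infty}\frac{\Delta(s,T)^2}{2a(s)\log s}=\max_{x\in\LL}\,\theta(x)\,G_T(x)\quad\text{a.s.}
\end{equation}
Here $\LL$ is the limit set of the iterates, $G_T(x)$ is the largest variance of the linearized error along the orbit of $x$, and $\theta(x)\in[0,1]$ is the growth exponent of the time spent near $x$. All limit points of the normalized error path are identified as well. To our knowledge this is new in Euclidean space too. For $H=0$ and i.i.d.\ noise on the line, it is a weighted form of the laws of Strassen \cite{Strassen} and Lai \cite{Lai}. The factor $\theta$ does not appear in these results or in those for convergent schemes. We compute it for a scheme on the circle with $a_n\sim n^{-\alpha}$, where it takes the value $(3-4\alpha)/(3-3\alpha)$.

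Formula \eqref{intro} does not need square summable steps, but it asks more regularity of the steps and the noise than \cite{Shah} does. We therefore add two more elementary results that hold under the hypotheses of \cite{Shah} alone. Theorem \ref{universal} finds exactly which rates those hypotheses guarantee, and shows that they cannot suffice for \eqref{intro}. Theorem \ref{long} lets $T$ grow with $s$. Section 2 deals with fixed windows, Section 3 with growing windows, and Section 4 lists some open questions.

We end the introduction with the geometric facts that will be used. The manifold $\M$ is smooth, connected, without boundary and of positive dimension, and $d$ is its Riemannian distance. By Nash's theorem \cite{Nash} we may regard $\M$ as isometrically embedded in some $\mathbb{R}^N$; an embedding was also used for Riemannian SA in \cite{Hsieh}. Each $\T_x\M$ is then a subspace of $\mathbb{R}^N$, and operators on it are extended by zero on the normal space. On a compact set $K\subset\M$ the distances $d(x,y)$ and $\|x-y\|$ are comparable, and
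\begin{equation}\label{log}
\exp_x^{-1}(y)=y-x+O(\|y-x\|^2)
\end{equation}
uniformly for $x\in K$ and $d(x,y)$ small. A $C^1$ vector field on $\M$ agrees, on a neighborhood of $K$ in $\M$, with a compactly supported $C^1$ map $\mathbb{R}^N\to\mathbb{R}^N$. We write $\|w\|_T=\sup_{0\le u\le T}\|w(u)\|$.

\section{The Tracking Error on Fixed Windows}

\begin{defn}
A retraction is a $C^2$ map $\R:\T\M\to\M$ with $\R_x(0)=x$ and $D\R_x(0)=\mathrm{id}_{\T_x\M}$ for all $x$.
\end{defn}

By Taylor's formula, uniformly for $x$ in a compact set and $\|v\|\le1$,
\begin{equation}\label{taylor}
\R_x(v)=x+v+O(\|v\|^2).
\end{equation}
On $[t_n,t_{n+1})$ the path $x(\cdot)$ follows the minimizing geodesic from $x_n$ to $x_{n+1}$. If there is not exactly one such geodesic, it stays at $x_n$; in all our results this happens only finitely often. We use the following assumptions.

\begin{enumerate}
\item[(A1)] $H$ is a $C^1$ vector field whose flow $\Phi$ is defined for all times.
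\item[(A2)] The steps $a_n>0$ are deterministic, $\sum_na_n=\infty$ and $\sum_na_n^2<\infty$.
\item[(A3)] $x_n$ and $M_n$ are adapted to a filtration $\{\F_n\}$, $M_{n+1}\in\T_{x_n}\M$, and a.s.
\[
\EE[M_{n+1}|\F_n]=0,\qquad \sup_n\EE[\|M_{n+1}\|^2|\F_n]<\infty .
\]
\item[(A4)] Almost surely the set $\{x_n:n\ge0\}$ has compact closure.
\end{enumerate}
These are the hypotheses of \cite{Shah}, with less smoothness and without the lower bound on the injectivity radius. By (A4), the set $\LL$ of limit points of $\{x_n\}$ is a.s.\ nonempty and compact.

\subsection{Rates under a Second Moment Bound}

Let $I(s,u)=\{n:s\le t_n<s+u\}$, $n(s)=\min\{n:t_n\ge s\}$ and $\bar x(s)=x_{n(s)}$. For a given $T$, let $I'(s)$ be the set of $n$ such that $[t_n,t_{n+1})$ meets $[s,s+T]$. Define
\begin{gather*}
e_s(u)=x(s+u)-\Phi_u(x(s)),\qquad S_s(u)=\sum_{n\in I(s,u)}a_nM_{n+1},\\
q_s=\max_{n\in I'(s)}a_n(1+\|M_{n+1}\|)+\sum_{n\in I'(s)}a_n^2(1+\|M_{n+1}\|)^2 .
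\end{gather*}
The first lemma is the usual Gronwall comparison \cite{Benaim,BorkarBook}, carried out in $\mathbb{R}^N$.

\begin{lem}\label{path}
Assume (A1). Consider a sample path with relatively compact iterates along which $q_s\to0$ and $\|S_s\|_T\to0$. Then $\Delta(s,T)=O(\|S_s\|_T+q_s)$ and, uniformly in $u\in[0,T]$,
\begin{equation}\label{linear}
e_s(u)=\int_0^uDH\big(\Phi_v(x(s))\big)e_s(v)\,dv+S_s(u)+O(q_s)+o(\|e_s\|_T).
\end{equation}
\end{lem}

\begin{proof}
By \eqref{taylor}, for large $n$,
\[
x_{n+1}-x_n=a_nH(x_n)+a_nM_{n+1}+O\big(a_n^2(1+\|M_{n+1}\|)^2\big).
\]
So for $n\in I'(s)$ and $t\in[t_n,t_{n+1})$, the point $x(t)$ is within $O(q_s)$ of both $x_n$ and $x_{n+1}$. In particular the points $\Phi_u(x(s))$, $u\le T$, $s\ge0$, lie in one compact set, and we extend $H$ from a neighborhood of that set to $\mathbb{R}^N$. Summing the last display over $I(s,u)$ gives $\bar x(s+u)-\bar x(s)$ on the left. Hence
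\[
x(s+u)-x(s)=\int_0^uH(x(s+v))\,dv+S_s(u)+O(q_s).
\]
Subtract the integral equation of $\Phi_u(x(s))$. The extension of $H$ is Lipschitz, so Gronwall's inequality gives $\|e_s\|_T=O(\|S_s\|_T+q_s)$, and $\Delta(s,T)$ is comparable to $\|e_s\|_T$. Uniform continuity of $DH$ then gives \eqref{linear}.
\end{proof}

\begin{thm}\label{universal}
Assume (A1) and (A2). Let $\rho_n\in(0,1]$ be deterministic and nonincreasing, and put $\rho(s)=\rho_n$ for $s\in[t_n,t_{n+1})$.
\begin{enumerate}[label=(\roman*)]
\item If $\sum_na_n^2/\rho_n^2<\infty$ and (A3), (A4) hold, then a.s.\ $\Delta(s,T)=o(\rho(s))$ for all $T>0$.
\item If $\sum_na_n^2/\rho_n^2=\infty$, then for every compact $\M$ and every $H$ and $\R$ there is a noise satisfying (A3) such that a.s.\ $\limsup_s\Delta(s,T)/\rho(s)\ge1$ for all $T>0$.
\end{enumerate}
\end{thm}

\begin{proof}
(i) The series $\sum_na_n^2\rho_n^{-2}(1+\EE[\|M_{n+1}\|^2|\F_n])$ is a.s.\ finite. By the martingale convergence theorem and the conditional Borel--Cantelli lemma \cite[Chapter 2]{HH}, the series $\sum_na_nM_{n+1}/\rho_n$ and $\sum_na_n^2(1+\|M_{n+1}\|)^2/\rho_n^2$ converge a.s. Since $\rho_n$ is nonincreasing, the second fact gives $q_s=o(\rho(s))$. The first, with Abel's inequality, gives
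\[
\sup_{m\ge n}\Big\|\sum_{k=n}^ma_kM_{k+1}\Big\|\le\rho_n\sup_{m\ge n}\Big\|\sum_{k=n}^m\frac{a_kM_{k+1}}{\rho_k}\Big\|=o(\rho_n).
\]
Now apply Lemma \ref{path}.

(ii) Here $\rho_n\to0$ by (A2). Put $c_n=\max(1,\rho_n/a_n)$, so that $a_nc_n\to0$ and $\sum_nc_n^{-2}=\infty$. Let $\nu$ be a Borel field of unit tangent vectors. Take $M_{n+1}=\epsilon_{n+1}\nu(x_n)$, where the $\epsilon_{n+1}$ are independent and symmetric, and $|\epsilon_{n+1}|$ equals $c_n$ with probability $c_n^{-2}$ and $0$ otherwise. Then (A3) holds, and a.s.\ $|\epsilon_{n+1}|=c_n$ for infinitely many $n$. For these $n$, \eqref{taylor} gives
\[
\Delta(t_n,T)\ge\|x_{n+1}-\Phi_{a_n}(x_n)\|=a_nc_n(1+o(1))\ge\rho_n(1+o(1)).\qedhere
\]
\end{proof}

\begin{rem}
The choice $\rho_n=1$ is \eqref{apt}. For $a_n\sim cn^{-\alpha}$ with $1/2<\alpha\le1$, the rate $n^{1/2-\alpha}(\log n)^p$ is guaranteed exactly when $p>1/2$. The proof of (i) uses the variance bound only through the series in its first line. It is also unchanged if a bias $\beta_n$ with $\sum_na_n\|\beta_n\|/\rho_n<\infty$ is added to $M_{n+1}$. With $\rho_n=1$ this covers the error model of \cite{Karimi}.
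\end{rem}

\subsection{The Exact Rate}

Put $a(s)=a_n$ for $s\in[t_n,t_{n+1})$, and
\[
r(s)=\sqrt{2a(s)\log s},\qquad s\ge2 .
\]
We drop (A2) and make the following assumptions.

\begin{enumerate}
\item[(B1)] The steps $a_n>0$ are deterministic, $\sum_na_n=\infty$ and $r(s)\to0$. For some $\kappa\ge0$, we have $a(s+u)/a(s)\to e^{-\kappa u}$ as $s\to\infty$, uniformly for $u$ in bounded sets.
\item[(B2)] There is a continuous field of positive semidefinite operators $\Sigma(x)$ on $\T_x\M$ such that $\EE[M_{n+1}M_{n+1}^{\top}|\F_n]-\Sigma(x_n)\to0$ a.s.
\item[(B3)] For each compact $K\subset\M$ there is a random variable $Z\ge0$ with $\EE Z^2<\infty$ such that
\[
\PP(\|M_{n+1}\|>y\,|\,\F_n)\le\PP(Z>y)\quad\text{on }\{x_n\in K\}\text{, for all }n\text{ and }y,
\]
and at least one of the following holds:
\begin{enumerate}[label=(\alph*)]
\item $Z$ is bounded;
\item $\kappa>0$;
\item $a(s)=O(s^{-\delta})$ and $\EE Z^{2+\delta}<\infty$ for some $\delta>0$, and $\sum_{n\ge n(2)}\PP(a_nZ>\varepsilon r(t_n))<\infty$ for all $\varepsilon>0$.
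\end{enumerate}
\end{enumerate}

\begin{rem}\label{moments}
If $a_n\sim c/n$, then $\kappa=1/c$ and $r(t_n)^2\sim2cn^{-1}\log\log n$, and a second moment of $Z$ is enough. If $a_n\sim cn^{-\alpha}$ with $0<\alpha<1$, then $\kappa=0$ and $r(t_n)^2\sim2c(1-\alpha)n^{-\alpha}\log n$, and (c) is equivalent to
\begin{equation}\label{lai}
\EE\big[(Z^2/\log(e+Z))^{1/\alpha}\big]<\infty .
\end{equation}
This is Lai's condition for moving sums \cite{Lai}, and it cannot be weakened here. Indeed, let $1/2\le\alpha<1$ and let the $\|M_n\|$ be independent copies of a square integrable $Z$ violating \eqref{lai}. By the Borel--Cantelli lemmas, $a_n\|M_{n+1}\|\to0$ while $\limsup_na_n\|M_{n+1}\|/r(t_n)=\infty$. The one step estimate in the proof of Theorem \ref{universal}(ii) then gives $\limsup_s\Delta(s,T)/r(s)=\infty$.
\end{rem}

\begin{defn}
The \emph{occupation exponent} of a point $x\in\LL$ is
\[
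\theta(x)=\inf\Big\{\gamma>0:\ \int_1^\infty s^{-\gamma}\one\{x(s)\in U\}\,ds<\infty\ \text{ for some neighborhood }U\text{ of }x\Big\}.
\]
\end{defn}

Informally, the time spent near $x$ before time $t$ is at most about $t^{\theta(x)}$, and reaches this order for arbitrarily large $t$. Like $\LL$, the function $\theta$ may depend on the sample path. It is upper semicontinuous with values in $[0,1]$, and
\begin{equation}\label{maxone}
\max_{x\in\LL}\theta(x)=1 .
\end{equation}
Otherwise $\LL$ would be covered by finitely many open sets for which the integral converges with a common $\gamma<1$. This is impossible, since $x(s)$ eventually stays in their union.

For $x\in\M$ write $P^x_{v,u}=D\Phi_{u-v}(\Phi_v(x))$ for the linearized flow from $\T_{\Phi_v(x)}\M$ to $\T_{\Phi_u(x)}\M$. For $g\in L^2([0,T],\mathbb{R}^N)$ put
\begin{align*}
z_{x,g}(u)&=\int_0^ue^{-\kappa v/2}P^x_{v,u}\,\Sigma(\Phi_v(x))^{1/2}g(v)\,dv,\\
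G_T(x)&=\max_{0\le u\le T}\Big\|\int_0^ue^{-\kappa v}P^x_{v,u}\,\Sigma(\Phi_v(x))\,(P^x_{v,u})^{*}\,dv\Big\|,
\end{align*}
where the last norm is the operator norm. Only the tangential part of $g$ matters, so these objects do not depend on the embedding. The normalized error is the vector field
\[
E_s(u)=\frac1{r(s)}\exp^{-1}_{\Phi_u(x(s))}\big(x(s+u)\big),\qquad0\le u\le T,
\]
along the orbit of $x(s)$. Convergence of paths always means uniform convergence.

\begin{thm}\label{main}
Suppose (A1), (A3), (A4) and (B1)--(B3) hold. Then almost surely the following is true for every $T>0$. The path $E_s$ is well defined for large $s$, and every sequence $s_j\to\infty$ has a subsequence along which $(x(s_j),E_{s_j})$ converges. The set of all such limits is
\begin{equation}\label{cluster}
\Big\{(x,z_{x,g})\ :\ x\in\LL,\ \int_0^T\|g(v)\|^2dv\le\theta(x)\Big\}.
\end{equation}
In particular,
\begin{equation}\label{constant}
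\limsup_{s\to\infty}\frac{\Delta(s,T)^2}{2a(s)\log s}=\max_{x\in\LL}\,\theta(x)\,G_T(x).
\end{equation}
\end{thm}

The reason for \eqref{cluster} is that a window starting near $x$ at time $s$ produces an error close to $z_{x,g}$, with $g$ of least norm, with probability about $s^{-\|g\|^2}$. The exponent $\theta(x)$ decides whether these probabilities are summable over the visits near $x$. We make this precise after three lemmas.

Since $\M$ is exhausted by countably many compact sets, it is enough to fix a compact $K$ and work on the event $\Omega_K=\{x_n\in K\text{ for all }n\}$. Put $\xi_{n+1}=M_{n+1}\one\{x_n\in K\}$ and let $Z$ be as in (B3). The truncations in the next lemma are adapted from the theory of independent sums \cite{deAcosta,Lai}.

\begin{lem}\label{trunc}
There are constants $b_k\to\infty$ such that $b_kr(k)\to0$, $\EE[Z\one\{Z>b_k\}]=o(r(k))$, and
\[
J_k\doteq\sum_{n\in I(k,1)}a_n\|\xi_{n+1}\|\one\{\|\xi_{n+1}\|>b_k\}=o(r(k))\quad\text{a.s.}
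\]
\end{lem}

\begin{proof}
In case (a) take $b_k=r(k)^{-1/2}$.

In case (b) choose a continuous, increasing and unbounded $\psi\ge1$ with $\EE[Z^2\psi(Z)]<\infty$, and define $b_k$ by $b_k\psi(b_k)=1/r(k)$. Then $b_k\to\infty$ and $b_kr(k)\to0$. As $r(k)/r(k+1)\to e^{\kappa/2}>1$,
\[
\sum_k\frac{\EE[Z\one\{Z>b_k\}]}{r(k)}\le\EE\Big[Z\sum_{k:\,1/r(k)\le Z\psi(Z)}\frac1{r(k)}\Big]\le C\,\EE[Z^2\psi(Z)]<\infty .
\]
Since $\EE J_k\le C\,\EE[Z\one\{Z>b_k\}]$, we also get $\sum_kJ_k/r(k)<\infty$ a.s.

In case (c) take $b_k=1/(r(k)\log k)$. As $r(k)$ is bounded by a negative power of $k$, we have $b_k\to\infty$ and $\EE[Z\one\{Z>b_k\}]\le Cb_k^{-1-\delta}=o(r(k))$. The set $I(k,1)$ has $O(1/a(k))$ elements. By successive conditioning, the probability that $J_k$ has at least $m$ nonzero terms is at most
\[
\big(Ca(k)^{-1}\PP(Z>b_k)\big)^m\le\big(C'r(k)^{\delta}(\log k)^{3+\delta}\big)^m .
\]
This is summable in $k$ for a large fixed $m$, so a.s.\ $J_k$ eventually has fewer than $m$ nonzero terms. The series condition in (c) gives $a_n\|\xi_{n+1}\|=o(r(t_n))$ a.s., and the claim follows.
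\end{proof}

For $n\in I(k,1)$, $k\ge2$, define
\[
\xi'_{n+1}=\xi_{n+1}\one\{\|\xi_{n+1}\|\le b_k\},\qquad\zeta_{n+1}=\xi'_{n+1}-\EE[\xi'_{n+1}|\F_n],\qquad V_n=\EE[\zeta_{n+1}\zeta_{n+1}^{\top}|\F_n].
\]
Then $\|\zeta_{n+1}\|\le2b_k$ and $\operatorname{tr}V_n\le\EE Z^2$. Moreover $V_n$ differs from $\EE[\xi_{n+1}\xi_{n+1}^\top|\F_n]$ by at most $2\EE[Z^2\one\{Z>b_k\}]$. So by (B2),
\begin{equation}\label{cov}
V_n-\Sigma(x_n)\to0\quad\text{a.s. on }\Omega_K .
\end{equation}
Put $W_s(u)=r(s)^{-1}\sum_{n\in I(s,u)}a_n\zeta_{n+1}$.

\begin{lem}\label{tight}
Almost surely on $\Omega_K$, for every $T$, we have $q_s=o(r(s))$, $\|S_s/r(s)-W_s\|_T\to0$, and
\begin{equation}\label{equi}
\lim_{\delta\downarrow0}\ \limsup_{s\to\infty}\ \sup_{u,v\in[0,T],\,|u-v|\le\delta}\|W_s(u)-W_s(v)\|=0 .
\end{equation}
\end{lem}

\begin{proof}
We use Freedman's inequality \cite{Freedman}. If a real martingale $X$ starts at $0$, has increments bounded by $c$ in absolute value and has predictable quadratic variation at most $v$, then
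\[
\PP(\max_j|X_j|\ge y)\le2\exp\{-y^2/(2v+2cy)\}.
\]
By (B1), $r(s+u)/r(s)\to e^{-\kappa u/2}$ locally uniformly. So for the first two claims it is enough to estimate the contribution of each block $I(k,1)$.

The second claim follows from
\[
\sum_{n\in I(k,1)}a_n\|\xi_{n+1}-\zeta_{n+1}\|\le J_k+C\,\EE[Z\one\{Z>b_k\}]=o(r(k)).
\]

For the first, note that $b_kr(k)\to0$ gives
\begin{equation}\label{sizes}
a(k)b_k=o\big(r(k)/\log k\big),\qquad a(k)b_k^2=o(1/\log k).
\end{equation}
Hence $\max_{I(k,1)}a_n(1+\|\xi_{n+1}\|)\le Ca(k)b_k+J_k=o(r(k))$. The sum $\sum_{I(k,1)}a_n^2\|\xi'_{n+1}\|^2$ has compensator $O(a(k))$. Its martingale part has $c=o(a(k)/\log k)$ and $v=o(a(k)^2/\log k)$. Freedman's inequality with $y=a(k)$ and the Borel--Cantelli lemma show that this sum is a.s.\ $O(a(k))$. Therefore
\[
\sum_{n\in I(k,1)}a_n^2(1+\|\xi_{n+1}\|)^2=O(a(k)+J_k^2)=o(r(k)).
\]

For \eqref{equi} fix a rational $\delta\in(0,1)$. Each coordinate of $W_s$ on $[0,2\delta]$ is a martingale with $c=o(1/\log s)$, by \eqref{sizes}, and with $v\le2\delta\,\EE Z^2/\log s$ for large $s$. So there is a constant $C$, independent of $\delta$, such that $\PP(\|W_s\|_{2\delta}>C\sqrt\delta)=O(s^{-2})$. Almost surely, then, $\|W_s\|_{2\delta}\le C\sqrt\delta$ for all large $s\in\delta\mathbb{N}$. Every interval of length $\delta$ lies in some $[j\delta,(j+2)\delta]$. Hence the upper limit in \eqref{equi} is at most $2C\sqrt\delta$.
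\end{proof}

We record some consequences, all valid a.s.\ on $\Omega_K$. Since $W_s(0)=0$, \eqref{equi} and the Arzel\`a--Ascoli argument show that every sequence $s_j\to\infty$ has a subsequence along which $(\bar x(s_j),W_{s_j})$ tends to a pair $(x,w)$ with $x\in\LL$ and $w$ continuous. In particular $\|S_s\|_T=O(r(s))$, and Lemma \ref{path} gives
\begin{equation}\label{rough}
\Delta(s,T)=O(r(s)).
\end{equation}
It follows that
\begin{equation}\label{xequi}
d(x(s),\bar x(s))\to0,\qquad\lim_{\delta\downarrow0}\limsup_{s\to\infty}\sup_{0\le v\le\delta}d(\bar x(s+v),\bar x(s))=0 .
\end{equation}
Thus $\bar x(s)$ may replace $x(s)$ in the definition of $\theta$.

Now fix $T$. For $f\in C^1([0,T],\mathbb{R}^N)$, $y\in\M$ and a bounded measurable path $w$, let
\begin{gather*}
[f,w]=f(T)\cdot w(T)-\int_0^Tf'(u)\cdot w(u)\,du,\qquad B_y(u)=e^{-\kappa u/2}\Sigma(\Phi_u(y))^{1/2},\\
Q_y(f)=\int_0^T\|B_y(u)f(u)\|^2du,\qquad w_{y,f}(u)=\int_0^uB_y(v)^2f(v)\,dv .
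\end{gather*}
The pairing $[f,w]$ is continuous in $w$ for the uniform norm. With $u_n=t_n-s$, we have
\[
[f,W_s]=\frac1{r(s)}\sum_{n\in I(s,T)}a_nf(u_n)\cdot\zeta_{n+1}.
\]
For $\varepsilon>0$ define the event
\[
\G_s=\G_s(y,\varepsilon)=\big\{\|V_n-\Sigma(\Phi_{u_n}(y))\|\le\varepsilon\ \text{ for all }n\in I(s,T)\big\}.
\]
The next lemma uses Cram\'er's change of measure. Assumption (B2) gives no quantitative bound on the probability that $\G_s$ fails. We therefore count its failure as a success in the lower bound, and remove it pathwise afterwards.

\begin{lem}\label{mdp}
For each $f$ and $\eta>0$ there is $\varepsilon=\varepsilon(f,\eta)>0$ with the following property. For every $y\in\M$ there is a deterministic $s_0$ such that, for $s\ge s_0$,
\begin{align}
\EE\big[s^{2[f,W_s]}\one_{\G_s}\,\big|\,\F_{n(s)}\big]&\le s^{Q_y(f)+\eta},\label{up}\\
\PP\big(\{\|W_s-w_{y,f}\|_T<\eta\}\cup\G_s^c\,\big|\,\F_{n(s)}\big)&\ge s^{-Q_y(f)-\eta}.\label{low}
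\end{align}
\end{lem}

\begin{proof}
Sums and products run over $n\in I(s,T)$ unless indicated, and all $O$ and $o$ bounds in this proof are deterministic. Define the $\F_n$-measurable quantities
\[
\chi_n=\one\{\|V_n-\Sigma(\Phi_{u_n}(y))\|\le\varepsilon\},\qquad h_n=\chi_n\frac{a_n}{a(s)}\,r(s)f(u_n).
\]
Then $\|h_n\|=O(r(s))$, $\sum\|h_n\|^2=O(\log s)$, and $|h_n\cdot\zeta_{n+1}|=o(1)$ by Lemma \ref{trunc}. Expanding the exponential gives
\begin{align*}
\ell_n&\doteq\log\EE[e^{h_n\cdot\zeta_{n+1}}|\F_n]=\tfrac12h_n\cdot V_nh_n+o(\|h_n\|^2),\\
m_n&\doteq\EE[\zeta_{n+1}e^{h_n\cdot\zeta_{n+1}-\ell_n}|\F_n]=V_nh_n+o(\|h_n\|).
\end{align*}
By the definition of $\chi_n$, (B1) and convergence of Riemann sums,
\begin{equation}\label{riemann}
\frac1{2\log s}\sum h_n\cdot V_nh_n=\sum\chi_na_n\frac{a_n}{a(s)}f(u_n)\cdot V_nf(u_n)\le Q_y(f)+C\varepsilon+o(1),
\end{equation}
where $C=T(1+\|f\|_T)^2$. On $\G_s$ all the $\chi_n$ equal $1$, and in the same way
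\begin{equation}\label{drift}
\sup_{u\le T}\Big\|\frac1{r(s)}\sum_{n\in I(s,u)}a_nm_n-w_{y,f}(u)\Big\|\le C\varepsilon+o(1)\quad\text{on }\G_s .
\end{equation}
Choose $\varepsilon=\eta/(4C)$ and let $D_s=\prod e^{h_n\cdot\zeta_{n+1}-\ell_n}$, so that $\EE[D_s|\F_{n(s)}]=1$. On $\G_s$ we have $\sum h_n\cdot\zeta_{n+1}=2[f,W_s]\log s$. By \eqref{riemann}, $s^{2[f,W_s]}\one_{\G_s}\le D_ss^{Q_y(f)+\eta}$ for large $s$. This proves \eqref{up}.

Let $\tilde\PP$ have density $D_s$ with respect to $\PP$. Under $\tilde\PP$ the variables $\zeta_{n+1}-m_n$ are martingale differences with uniformly bounded conditional second moments. Given $\F_{n(s)}$, the sums
\[
\frac1{r(s)}\sum a_n(\zeta_{n+1}-m_n)\qquad\text{and}\qquad\frac1{\log s}\sum h_n\cdot(\zeta_{n+1}-m_n)
\]
therefore have second moments $O(1/\log s)$. By Doob's inequality, for large $s$, with conditional $\tilde\PP$-probability at least $1/2$ all their partial sums have norm at most $\eta/4$. When this happens, the event in \eqref{low} occurs by \eqref{drift}, and
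\[
\log D_s=\sum h_n\cdot(\zeta_{n+1}-m_n)+\tfrac12\sum h_n\cdot V_nh_n+o(\log s)\le\big(Q_y(f)+\tfrac34\eta\big)\log s .
\]
So the left side of \eqref{low} is at least $\frac12s^{-Q_y(f)-3\eta/4}$, which suffices for large $s$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
It is enough to treat integer $T$, since the other cases follow by restricting paths. We first show that a.s.\ on $\Omega_K$ the set of limit points of $(\bar x(s),W_s)$ is
\begin{equation}\label{noisecluster}
\Big\{\Big(x,\int_0^{\cdot}B_x(v)g(v)\,dv\Big):\ x\in\LL,\ \|g\|_{L^2}^2\le\theta(x)\Big\}.
\end{equation}

\emph{Step 1: a countable family of tests.} Consider quadruples $(f,\eta,y,U)$ in which $f$ is a polynomial map with rational coefficients, $\eta>0$ is rational, $y$ belongs to a fixed countable dense subset of $\M$, and $U$ is an open ball of rational radius centered at $y$. Take $\varepsilon=\varepsilon(f,\eta)$ from Lemma \ref{mdp}. Call the quadruple \emph{admissible} if for all $y'\in U$,
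\[
\sup_{u\le T}\|\Sigma(\Phi_u(y'))-\Sigma(\Phi_u(y))\|\le\frac\varepsilon2,\quad|Q_{y'}(f)-Q_y(f)|<\eta,\quad\|w_{y',f}-w_{y,f}\|_T<\eta .
\]
Since $\varepsilon$ does not depend on $y$, for any $x$, $f$ and $\eta$ there are admissible quadruples in which $U$ is an arbitrarily small neighborhood of $x$. By \eqref{cov}, \eqref{rough} and \eqref{xequi}, a.s.\ on $\Omega_K$ every admissible quadruple satisfies
\begin{equation}\label{good}
\G_s\text{ occurs for all large $s$ with }\bar x(s)\in U .
\end{equation}
The null sets discarded below are indexed by admissible quadruples and rational parameters. So the arguments apply to all $x\in\LL$ at once.

\emph{Step 2: every limit point belongs to \eqref{noisecluster}.} For an admissible quadruple and a rational $\gamma>0$, put
\[
p(s)=s^{-\gamma}\one\{\bar x(s)\in U\},\qquad Y_s=s^{2[f,W_s]-Q_y(f)-\eta}\one_{\G_s}.
\]
Both $p(s)$ and $\int_{s_0}^sp$ are $\F_{n(s)}$-measurable. By \eqref{up} and Fubini's theorem, for each integer $m\ge1$,
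\[
\EE\int_{s_0}^\infty p(s)\,\one\Big\{\int_{s_0}^sp\le m\Big\}Y_s\,ds\le m .
\]
Hence, almost surely,
\begin{equation}\label{fubini}
\int_{s_0}^\infty p(s)\,ds<\infty\quad\Longrightarrow\quad\int_{s_0}^\infty p(s)Y_s\,ds<\infty .
\end{equation}

Suppose $(\bar x(s_j),W_{s_j})\to(x,w)$. Fix $f$, $\eta$ and a rational $\gamma>\theta(x)$. Choose an admissible quadruple with $x\in U$ and $U$ so small that $\int_{s_0}^\infty p<\infty$. We have
\[
W_{s_j+v}(u)=\frac{r(s_j)}{r(s_j+v)}\big(W_{s_j}(v+u)-W_{s_j}(v)\big).
\]
So by \eqref{equi} on $[0,T+1]$ and by \eqref{xequi}, there is $\delta>0$ such that $\bar x(s)\in U$ and $|[f,W_s]-[f,w]|<\eta$ for all large $j$ and all $s\in[s_j,s_j+\delta]$. On these intervals \eqref{good} gives
\[
p(s)Y_s\ge s^{2[f,w]-Q_x(f)-\gamma-4\eta}.
\]
By \eqref{fubini} the exponent must be negative. Letting $\eta\downarrow0$ and $\gamma\downarrow\theta(x)$, we get $2[f,w]-Q_x(f)\le\theta(x)$. By density this holds for all $f\in C^1$. Replacing $f$ by its real multiples yields
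\[
[f,w]^2\le\theta(x)\|B_xf\|_{L^2}^2 .
\]
Thus $B_xf\mapsto[f,w]$ is a well defined linear functional of norm at most $\sqrt{\theta(x)}$ on a subspace of $L^2$. By the Riesz theorem there is $g$ with $\|g\|^2_{L^2}\le\theta(x)$ such that
\[
[f,w]=\int_0^Tf\cdot B_xg=\Big[f,\int_0^\cdot B_xg\Big]\quad\text{for all }f\in C^1 .
\]
Taking $f(T)=0$ and $f'$ arbitrary shows that $w=\int_0^\cdot B_xg$.

\emph{Step 3: every point of \eqref{noisecluster} is a limit point.} Let $x\in\LL$. There is at least one limit point $(x,w)$, and if $\theta(x)=0$ then $w=0$ by Step 2, as required. So let $\theta(x)>0$ and $\|g\|^2_{L^2}\le\theta(x)$.

Multiplication by $B_x$ is self-adjoint on $L^2$. Projecting $g$ onto the closure of its range therefore leaves $B_xg$ unchanged and does not increase the norm. After this projection, $g$ is an $L^2$ limit of functions $B_xf$, with $f$ a rational polynomial and $Q_x(f)<\theta(x)$. The corresponding paths $w_{x,f}$ converge uniformly to $\int_0^\cdot B_xg$. The set of limit points is closed, so it suffices to show that $(x,w_{x,f})$ is a limit point for each such $f$.

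Take rationals $\gamma$ and $\eta>0$ with $Q_x(f)+2\eta<\gamma<\theta(x)$, and an admissible quadruple with $x\in U$. Let $U'\subset U$ be a compact neighborhood of $x$. Then $\int_1^\infty s^{-\gamma}\one\{\bar x(s)\in U'\}ds=\infty$. By \eqref{xequi} there is an integer $m$ such that, for large $s$, $\bar x(s)\in U'$ implies $\bar x(t)\in U$ for all $t\in[s,s+1/m]$. Hence
\[
\sum_{j\ge1}(j/m)^{-\gamma}\one\{\bar x(j/m)\in U\}=\infty .
\]
Split this sum according to the residue of $j$ modulo $mT$. For some rational $\sigma_0>0$, the times $\sigma_i=\sigma_0+iT$ then satisfy
\begin{equation}\label{diverge}
\sum_i\sigma_i^{-\gamma}\one\{\bar x(\sigma_i)\in U\}=\infty .
\end{equation}

For any fixed rational $\sigma_0$ and fixed quadruple, the event
\[
A_i=\{\bar x(\sigma_i)\in U\}\cap\big(\{\|W_{\sigma_i}-w_{y,f}\|_T<\eta\}\cup\G_{\sigma_i}^c\big)
\]
belongs to $\F_{n(\sigma_{i+1})}$. L\'evy's conditional Borel--Cantelli lemma \cite[Chapter 2]{HH} says that infinitely many $A_i$ occur a.s.\ on $\{\sum_i\PP(A_i|\F_{n(\sigma_i)})=\infty\}$. Since $Q_y(f)+\eta<\gamma$, this series diverges by \eqref{low} and \eqref{diverge}. By \eqref{good}, only finitely many $A_i$ occur through $\G_{\sigma_i}^c$. So for infinitely many $i$,
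\[
\bar x(\sigma_i)\in U\qquad\text{and}\qquad\|W_{\sigma_i}-w_{x,f}\|_T<2\eta .
\]
As $\eta$ and $U$ can be taken arbitrarily small, \eqref{noisecluster} is established.

\emph{Step 4: from the noise to the error.} By \eqref{rough} and \eqref{log}, $E_s$ is defined for large $s$ and $\|E_s-e_s/r(s)\|_T\to0$. Suppose $(\bar x(s_j),W_{s_j})\to(x,\int_0^\cdot B_xg)$. Divide \eqref{linear} by $r(s_j)$. By Lemma \ref{tight}, \eqref{rough} and Gronwall's inequality, $e_{s_j}/r(s_j)$ converges uniformly to the solution of
\[
z'(u)=DH(\Phi_u(x))z(u)+B_x(u)g(u),\qquad z(0)=0 .
\]
The forcing term is tangent to $\M$ at $\Phi_u(x)$. For $\nu\in\T_{\Phi_v(x)}\M$, the function $u\mapsto P^x_{v,u}\nu$ solves the homogeneous equation. Variation of constants therefore gives $z=z_{x,g}$. Every sequence of times tending to infinity has a subsequence of the above kind, so the limit set of $(x(s),E_s)$ is \eqref{cluster}.

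Finally $\Delta(s,T)=r(s)\|E_s\|_T$ for large $s$. The linear map $g\mapsto z_{x,g}(u)$, composed with its adjoint, is the integral in the definition of $G_T(x)$. So the maximum of $\|z_{x,g}\|_T^2$ over $\|g\|_{L^2}^2\le\theta(x)$ is $\theta(x)G_T(x)$. This upper semicontinuous function attains its maximum on $\LL$, and \eqref{constant} follows.
\end{proof}

\begin{cor}\label{minimal}
Under the hypotheses of Theorem \ref{main}, the following hold almost surely.
\begin{enumerate}[label=(\roman*)]
\item The constant in \eqref{constant} lies between $\min_\LL G_T$ and $\max_\LL G_T$. It is positive if $\Sigma(x)\ne0$ for all $x\in\LL$.
\item Suppose the forward orbit of every point of $\LL$ is dense in $\LL$, as for an equilibrium, a periodic orbit or a quasi-periodic torus. Then $\theta\equiv1$ and the constant is $\max_\LL G_T$.
\end{enumerate}
\end{cor}

\begin{proof}
Part (i) follows from \eqref{maxone}. For (ii), let $U$ be an open neighborhood of $x\in\LL$ and $U'\subset U$ a compact one. By compactness there are $T',\delta>0$ such that every orbit starting close enough to $\LL$ spends time at least $\delta$ in $U'$ during $[0,T']$. By \eqref{rough}, $x(\cdot)$ spends time at least $\delta$ in $U$ during $[s,s+T']$ for all large $s$. Hence $\theta(x)=1$.
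\end{proof}

The following example shows that $\theta$ cannot be removed from \eqref{constant}, even for an analytic vector field with i.i.d.\ noise.

\medskip
\noindent\textbf{Example 1} \emph{(A fractional occupation exponent).} On the circle $\mathbb{R}/2\pi\mathbb{Z}$ take $H(x)=1-\cos x$ and
\[
x_{n+1}=x_n+a_n\big(H(x_n)+\epsilon_{n+1}\big),\qquad a_n=(n+1)^{-\alpha},\quad0<\alpha<\tfrac34,
\]
with independent fair signs $\epsilon_n$. Theorem \ref{main} applies with $\kappa=0$ and $\Sigma=1$.

\medskip
\noindent\emph{Claim.} Almost surely $\LL$ is the whole circle, $\theta(0)=1$, and $\theta(x)=\dfrac{3-4\alpha}{3-3\alpha}$ for all $x\ne0$.

\begin{proof}
Put $\beta=\alpha/(1-\alpha)<3$, so that the claimed value is $1-\beta/3$. Lift $x_n$ to $\mathbb{R}$. For $\sigma=2^j$ consider the block $I(\sigma,\sigma)$, on which $a_n\asymp\sigma^{-\beta}$. We first count the turns made during this block.

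Let $h=c_0\sigma^{-\beta/3}$, with $c_0$ to be chosen, and let $\varphi$ be a primitive of the periodic function
\[
p(x)=\frac1{H(x-h)+h^2}.
\]
For small $h$ and $|x|\le\pi$ we have $p(x)\asymp(x^2+h^2)^{-1}$ and $p'(x)=-\sin(x-h)p(x)^2$. With absolute constants $c,C>0$, this gives
\begin{gather*}
0\le Hp\le C,\qquad|p'|\le Ch^{-3},\qquad|p''|\le Ch^{-4},\qquad\int_{-\pi}^{\pi}p\asymp h^{-1},\\
p'\ge ch^{-3}\ \text{ for }|x|\le h/2,\qquad Hp\ge c\ \text{ for }h/2\le|x|\le\pi .
\end{gather*}
By Taylor's formula,
\[
\EE[\varphi(x_{n+1})-\varphi(x_n)|\F_n]=a_n\Big\{\Big(Hp+\frac{a_n}2(1+H^2)p'\Big)(x_n)+O(a_n^2h^{-4})\Big\}.
\]
On the block, $a_nh^{-3}\asymp c_0^{-3}$ and $a_n^2h^{-4}=o(1)$. Fix $c_0$ large. Then for large $\sigma$ the expression in braces lies between two positive constants, so the compensator of $\varphi(x_n)$ over the block is $\asymp\sigma$.

The martingale part has variance $O(h^{-4}\sum a_n^2)=O(\sigma^{1+\beta/3})$. As $\beta<3$, Chebyshev's inequality and the Borel--Cantelli lemma show that it is a.s.\ $o(\sigma)$. Since $\varphi$ gains $\asymp h^{-1}$ per turn and $\sigma h\to\infty$, we obtain
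\begin{equation}\label{turns}
x_{n(2\sigma)}-x_{n(\sigma)}\asymp\sigma h\asymp\sigma^{1-\beta/3}\quad\text{a.s.}
\end{equation}

Now let $\psi\ge0$ be smooth and periodic, zero near $0$ and not identically zero. Let $F$ be a primitive of $\psi/H$. Then
\[
F(x_{n+1})-F(x_n)=a_n\psi(x_n)+a_nF'(x_n)\epsilon_{n+1}+O(a_n^2).
\]
Sum over the block. The left side gives $\asymp\sigma^{1-\beta/3}$ by \eqref{turns}. The last term contributes $O(\sigma^{1-\beta})$. The martingale term has variance $O(\sigma^{1-\beta})$, so as before it is a.s.\ $o(\sigma^{1-\beta/3})$. Hence
\[
\sum_{n\in I(\sigma,\sigma)}a_n\psi(x_n)\asymp\sigma^{1-\beta/3}\quad\text{a.s.}
\]
Applying this to a countable family of bump functions gives $x\in\LL$ and $\theta(x)=1-\beta/3$ for all $x\ne0$. Then $0\in\LL$ as well, and $\theta(0)=1$ by \eqref{maxone}.
\end{proof}

Here $G_T(0)=T$. For $x\ne0$ we have $P^x_{v,u}=H(\Phi_u(x))/H(\Phi_v(x))$, and $H(\Phi_t(\pi))=2/(1+t^2)$. Thus $G_T(\Phi_{-T}(\pi))\ge\int_0^T(1+v^2)^2dv\ge T^5/5$. For all large $T$, therefore,
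\[
\limsup_{s\to\infty}\frac{\Delta(s,T)^2}{2a(s)\log s}=\frac{3-4\alpha}{3-3\alpha}\,\max_xG_T(x)\quad\text{a.s.},
\]
and this lies strictly between $G_T(0)$ and $\max_\LL G_T$. The largest errors come from a part of the circle where the iterates spend a vanishing fraction of their time.

\section{The Tracking Error on Growing Windows}

The rates of Section 2 allow one ODE solution to be followed for a time that tends to infinity. How long depends on the growth rate of the linearized flow on the limit set,
\[
\lambda_*=\max\Big\{0,\ \inf_{T>0}\frac1T\log\max_{x\in\LL}\|D\Phi_T(x)\|\Big\}.
\]

\begin{thm}\label{long}
Let $\omega=\rho$ under the hypotheses of Theorem \ref{universal}(i) with $\rho_n\to0$, or let $\omega=r$ under the hypotheses of Theorem \ref{main}. Almost surely, for every $\lambda>\lambda_*$ there is $C<\infty$ such that for all large $s$,
\[
d\big(x(s+u),\Phi_u(x(s))\big)\le C\omega(s)e^{\lambda u},\qquad0\le u\le\lambda^{-1}\log(1/\omega(s)).
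\]
In particular, $\Delta\big(s,c\log(1/\omega(s))\big)\to0$ for every $c>0$ with $c\lambda_*<1$.
\end{thm}

Under (A1)--(A4) a suitable $\rho_n$ always exists. By Dini's theorem on the tails of a convergent series, one may take $\rho_n=\min\{1,(\sum_{k\ge n}a_k^2)^{p}\}$ with any $0<p<1/2$.

\begin{proof}
Choose $\mu\in(\lambda_*,\lambda)$ and $T$ with $\max_\LL\|D\Phi_T\|<e^{\mu T}$. By continuity and compactness there are $\eta>0$ and $C_1$ such that, whenever $d(y,\LL)<\eta$ and $d(y,y')<\eta$,
\[
d(\Phi_T(y),\Phi_T(y'))\le e^{\mu T}d(y,y'),\qquad\sup_{0\le v\le T}d(\Phi_v(y),\Phi_v(y'))\le C_1d(y,y').
\]
For all large $s$ we have $d(x(s),\LL)<\eta$, $\Delta(s,T)\le C_2\omega(s)$ and $\omega(s+T)\le e^{\mu T}\omega(s)$. Put $d_j=d(x(s+jT),\Phi_{jT}(x(s)))$. Then $d_0=0$ and, as long as $d_j<\eta$,
\[
d_{j+1}\le e^{\mu T}d_j+\Delta(s+jT,T)\le e^{\mu T}d_j+C_2\omega(s)e^{\mu jT}.
\]
By induction $d_j\le C_2j\omega(s)e^{\mu jT}$. For $jT\le\lambda^{-1}\log(1/\omega(s))$ this bound is $O(\omega(s)^{1-\mu/\lambda}\log(1/\omega(s)))$, which is below $\eta$ for large $s$. So the induction runs through the whole range. For $u\in[jT,(j+1)T]$, the distance in question is at most
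\[
\Delta(s+jT,T)+C_1d_j\le C_2(1+C_1j)\omega(s)e^{\mu u}\le C\omega(s)e^{\lambda u}.
\]
For the last assertion take $\lambda\in(\lambda_*,1/c)$. The error is then $O(\omega(s)^{1-c\lambda})$.
\end{proof}

\noindent\textbf{Example 2} \emph{(The constant $1/\lambda_*$ cannot be increased).} Let $\M=\Gamma\backslash SL_2(\mathbb{R})$ for a cocompact lattice $\Gamma$. Identify tangent vectors with traceless matrices by left translation, and put
\[
A=\begin{pmatrix}-1/2&0\\0&1/2\end{pmatrix},\qquad U=\begin{pmatrix}0&1\\0&0\end{pmatrix}.
\]
Use the metric in which $A,U,U^\top$ are orthonormal, and the retraction $\R_x(v)=xe^v$. Take $H=A$, $a_n=1/(n+1)$ and $M_n=\epsilon_nU$ with independent fair signs. Then $\Phi_t(x)=xe^{tA}$, and $D\Phi_t$ multiplies $A,U,U^\top$ by $1,e^t,e^{-t}$. So $\lambda_*=1$. Both $\omega=r$ and $\omega=\rho$ with $\rho_n\sim n^{-1/2}\log n$ are allowed in Theorem \ref{long}, and both satisfy $\log(1/\omega(t_n))\sim\frac12\log n$.

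From the identities $e^{a(A+\epsilon U)}=e^{aA}e^{\epsilon(e^a-1)U}$ and $e^{yU}e^{aA}=e^{aA}e^{e^ayU}$ we get, for $m\ge n$,
\begin{gather*}
x_m=\Phi_{t_m-t_n}(x_n)\,e^{y_{n,m}U},\qquad y_{n,m}=e^{t_m-t_n}Y_{n,m},\\
Y_{n,m}=\sum_{k=n}^{m-1}e^{-(t_k-t_n)}(1-e^{-a_k})\epsilon_{k+1}.
\end{gather*}
Fix $c>1$ and let $m=m(n)$ be the last index with $t_m-t_n\le c\log(1/\omega(t_n))$. Then $e^{t_m-t_n}=n^{c/2+o(1)}$, and $\EE Y_{n,m}^2\ge c'/n$ for some $c'>0$ and all large $n$. Since $\EE Y_{n,m}^4\le3(\EE Y_{n,m}^2)^2$, the Paley--Zygmund inequality gives $\PP(Y_{n,m}^2\ge c'/(2n))\ge1/12$. These events are independent along a sufficiently sparse sequence of $n$. So a.s.\ $|y_{n,m(n)}|\to\infty$ along a subsequence.

Now $y_{n,n}=0$ and $|y_{n,k+1}-y_{n,k}|\le(e^{a_k}-1)(1+|y_{n,k}|)$. Hence, for fixed $\eta>0$ and large $n$ in this subsequence, some $k\le m(n)$ has $\eta\le|y_{n,k}|\le2\eta$. The field $U$ has no zero on the compact manifold $\M$. So if $\eta$ is small, $d(x,xe^{yU})$ is bounded below for $x\in\M$ and $\eta\le|y|\le2\eta$. We conclude that
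\[
\limsup_{s\to\infty}\Delta\big(s,c\log(1/\omega(s))\big)>0\quad\text{a.s. for every }c>1/\lambda_* .
\]

\section{Conclusions}

The ODE approximation of \cite{Shah} has been sharpened to an exact almost sure law, valid for arbitrary flows. The following questions are left open.

\begin{enumerate}[label=(\roman*)]
\item \emph{Computing the occupation exponent.} Corollary \ref{minimal} and Example 1 determine $\theta$ in two situations. It would be useful to express it through $H$, $\Sigma$ and the steps for other limit sets, such as heteroclinic networks.
\item \emph{The longest window for a given flow.} Example 2 shows that $1/\lambda_*$ is the best constant valid for all flows. A particular flow may allow longer windows if the iterates seldom visit its most unstable orbits.
\item \emph{Markov noise.} For the controlled Markov noise of \cite{Durmus}, we expect Theorem \ref{main} to hold with $\Sigma$ replaced by the asymptotic covariance. Lemma \ref{path} is pathwise and applies to that setting as it stands.
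\end{enumerate}

\end{document}
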